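# Large Errors of the Adaptive Kalman Filter for a Hidden AR Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian AR process with unknown parameters is observed in white noise. The probability that an adaptive filter misses the Kalman filter by more than $\varepsilon$ is studied. For fixed $\varepsilon$ its best possible order is $e^{-c\sqrt T}$. When at least two parameters are unknown, the minimax probability is found up to a power of $T$, for all $\varepsilon$ up to the order $\sqrt T$. Its rate function is explicit and does not depend on the model, and one filter attains it at all levels. The logarithmic asymptotics is also found for the recurrent filter based on the One-step MLE-process with a learning interval of length $T^\delta$. The threshold for its efficiency turns out to be $\delta=3/4$, against $\delta=1/2$ for the mean square error. A corrected recurrent filter is efficient for every $\delta\in(1/2,1)$.

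## 1. Introduction

Consider the stationary partially observed system
$$X_t=fY_{t-1}+\sigma w_t,\qquad Y_t=aY_{t-1}+bv_t, \tag{1}$$
where all $w_t,v_t$ are independent $\mathcal N(0,1)$ variables. The sample is $X^T=(X_1,\dots,X_T)$ and the process $Y_t$ is hidden. The law of the sample involves $f$ and $b$ only through $fb$, so we take $f$ known and rescale $Y_t$ to have $f=1$. The unknown parameter $\vartheta$ consists of $d\in\{1,2,3\}$ of the numbers $a,b,\sigma^2$. It belongs to a compact rectangle $\Theta\subset\mathbb R^d$ with nonempty interior, on which
$$0<|a|<1,\qquad b>0,\qquad \sigma^2>0 .$$

The quantity to be approximated is
$$m(\vartheta,T)=\mathbf E_\vartheta(Y_T\mid X^T)=\mathbf E_\vartheta(X_{T+1}\mid X^T).$$
For known $\vartheta$ it is computed by the Kalman filter, whose steady-state form is
$$m_t(\vartheta)=A(\vartheta)m_{t-1}(\vartheta)+B(\vartheta)X_t,\qquad A=\frac{a\sigma^2}{P},\quad B=a-A. \tag{2}$$
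Here $P=P(\vartheta)>\sigma^2$ is the variance of the innovations.

Kutoyants [13] constructed a recurrent adaptive filter $m^\star_t$ for this system. A method of moments estimator (MME) is computed from the first $\tau=[T^\delta]$ observations, improved by the One-step MLE-process, and inserted in (2). For $\vartheta=b$ and every $\delta\in(1/2,1)$ he showed that the mean square error is asymptotically minimax.

We ask how small the probability of a large error can be made, and whether $m^\star_T$ makes it that small. Put
$$R_T(\varepsilon)=\inf_{\bar m_T}\sup_{\vartheta\in\Theta}\mathbf P_\vartheta\Big(|\bar m_T-m(\vartheta,T)|>\varepsilon\sqrt{P(\vartheta)}\Big), \tag{3}$$
where the infimum is over all estimators based on $X^T$.

Errors of fixed size in estimating $\vartheta$ have probabilities of order $e^{-cT}$. The filtering error behaves differently, because to first order it is the product of the estimation error and the random gradient $\dot m_T(\vartheta)$. It is enough for these factors to be of orders $T^{-1/4}$ and $T^{1/4}$, which suggests a probability $e^{-c\sqrt T}$. We prove the following.

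1. *If $d\ge2$, then for some $x_0>0$, uniformly in $0<\varepsilon\le x_0\sqrt T$,*
$$\ln R_T(\varepsilon)=-T\,J\big(\varepsilon/\sqrt T\big)+O(\ln T), \tag{4}$$
*where*
$$J(x)=\operatorname{arsinh}\frac x2+\frac{x}{x+\sqrt{x^2+4}} . \tag{5}$$
*One filter, not depending on $\varepsilon$, attains (4). For fixed $\varepsilon$ we get $\ln R_T(\varepsilon)=-\varepsilon\sqrt T+O(\ln T)$.*

2. *If $b$ is among the unknown parameters, then, with explicit constants $S(\vartheta),K(\vartheta)>0$,*
$$\ln\mathbf P_\vartheta\big(|m^\star_T-m(\vartheta,T)|>\varepsilon\big)\sim\begin{cases}-\varepsilon\sqrt T/S,&3/4<\delta<1,\\[1mm] -\frac32\big(\varepsilon T^\delta/(2K)\big)^{2/3},&1/2<\delta<3/4.\end{cases} \tag{6}$$

3. *For every $d$, the first line of (6) is locally minimax. A corrected recurrent filter attains it for all $\delta\in(1/2,1)$.*

The efficiency results of [13], and of its continuous time counterparts [14], [15], concern quadratic loss. The length of the learning interval was studied in [16] in the zone of normal approximation. The product structure of the error is familiar from autoregressive forecasting [18]. High-probability bounds on the cumulative error of a learned Kalman filter are given in [20], and minimax rates in expectation for predicting hidden Markov processes in [10].

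Efficiency in the sense of large deviations goes back to Bahadur [2]. Minimax versions were developed by Korostelev [12] and by Puhalskii and Spokoiny [19], and for moderate deviations by Ermakov [7]. Nonasymptotic minimax quantiles are studied in [6], [17]. In those works the target is a nonrandom function of the parameter. Here it depends on the sample, and its own deviations determine the answer. To our knowledge, (3) has not been studied before.

From [19] we borrow the use of the Chernoff function [4] for minimax bounds, and the idea of minimizing the maximum of loss times likelihood. Our treatment of the estimators is in the spirit of the delta method of [8]. The correction of the One-step MLE-process is an instance of indirect inference [9].

Section 2 computes the information quantities. Sections 3 and 4 describe the deviations of the One-step MLE-process and of the recurrent filters. Section 5 constructs the filter attaining (4). Section 6 contains the lower bounds and the conclusions on efficiency.

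## 2. Fisher information and Chernoff function

Below, $c,C>0$ and $\rho\in(0,1)$ do not depend on $T$ or on the points of $\Theta$, and may change from line to line. A dot denotes differentiation in the parameter. Integrals in $\lambda$ are over $[-\pi,\pi]$.

The observations have spectral density $g_\vartheta/(2\pi)$, and the Kolmogorov–Szegő formula [3] gives
$$g_\vartheta(\lambda)=\sigma^2+\frac{b^2}{|1-ae^{i\lambda}|^2},\qquad \ln P(\vartheta)=\frac1{2\pi}\int\ln g_\vartheta\,d\lambda . \tag{7}$$
Let $\Gamma(\vartheta)$ be the infinite covariance matrix of $(X_T,X_{T-1},\dots)$, and $\Gamma_T(\vartheta)$ that of $\mathbf X=(X_T,\dots,X_1)$. Their spectra lie in $[\min g_\vartheta,\max g_\vartheta]\subset[c,C]$.

We write $m(\vartheta,T)=\langle\varphi_T(\vartheta),\mathbf X\rangle$. The stationary solution of (2) has the coefficients $\varphi(\vartheta)=(BA^k)_{k\ge0}$. Its gradient has the covariance matrix $\mathbf Q=\dot\varphi^\top\Gamma\dot\varphi$. Since $g_\vartheta=P\,|1-\sum_kBA^ke^{i(k+1)\lambda}|^{-2}$, the Fisher information is
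$$\mathbf I(\vartheta)=\frac1{4\pi}\int\frac{\dot g_\vartheta\dot g_\vartheta^\top}{g_\vartheta^2}\,d\lambda=\frac{\mathbf Q}{P}+\frac{\dot P\dot P^\top}{2P^2}. \tag{8}$$
Denote by $S(\vartheta)^2$ the largest eigenvalue of $\mathbf I^{-1}\mathbf Q$.

**Lemma 1.** *The matrix $\mathbf I$ is positive definite and $S>0$. If $d\ge2$, then $S^2=P$.*

*Proof.* As $a\ne0$, the vector $(a,b,\sigma^2)$ is a smooth function of the first three autocovariances. So $g_\vartheta$ determines $\vartheta$, and $h^\top\dot g_\vartheta\equiv0$ implies $h=0$.

If $\mathbf Q=0$, then $\dot A=\dot B=0$, because $B\neq0$. Hence $a$ is known and $P/\sigma^2$ has zero gradient. This is impossible, since by (7) its derivative in $b$ is positive and its derivative in $\sigma^2$ is negative.

Finally, (8) gives $h^\top\mathbf Qh\le P\,h^\top\mathbf Ih$, with equality for $h\perp\dot P$. ∎

Now take two points $\vartheta_0,\vartheta_1\in\Theta$ and mark their characteristics by the indices $0,1$. In particular, $p_0,p_1$ are the two densities of $\mathbf X$. For $s\in[0,1]$ let $P_s$ be the innovation variance corresponding to $g_s=(1-s)g_0+sg_1$. Put
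$$\chi_s=\frac12\ln\frac{P_s}{P_0^{1-s}P_1^{s}},\qquad \Sigma_s=\big(s\Gamma_0^{-1}+(1-s)\Gamma_1^{-1}\big)^{-1},$$
$$\Delta=\varphi(\vartheta_1)-\varphi(\vartheta_0),\qquad V_s=\langle\Delta,\Sigma_s\Delta\rangle .$$
Define $\Sigma_{s,T},\Delta_T,V_{s,T}$ in the same way from $\Gamma_T$ and $\varphi_T$. Uniformly in $s$, we have $V_s\asymp|\Delta|^2$ and $V_{s,T}\asymp|\Delta_T|^2$.

The next lemma links the Chernoff function $\chi_s$ to the distance between the two Kalman filters. This link is the reason why (5) is free of the model.

**Lemma 2.** *We have*
$$P_s=(1-s)P_0+sP_1+s(1-s)V_s, \tag{9}$$
$$p_0^sp_1^{1-s}=e^{-\chi_{s,T}}\times\text{density of }\mathcal N(0,\Sigma_{s,T}), \tag{10}$$
*and*
$$|\chi_{s,T}-T\chi_s|\le C,\qquad |V_{s,T}-V_s|\le C\rho^T,\qquad|\varphi_T(\vartheta)-\varphi(\vartheta)|\le C\rho^T. \tag{11}$$
*In the last inequality $\varphi_T$ is completed by zeros.*

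*Proof.* The mean square error of a linear predictor $\phi$ is linear in the spectral density. Hence
$$P_s=(1-s)P_0+sP_1+\min_\phi\Big[(1-s)\|\phi-\varphi(\vartheta_0)\|^2_{\Gamma_0}+s\|\phi-\varphi(\vartheta_1)\|^2_{\Gamma_1}\Big],$$
where $\|\phi\|_\Gamma^2=\langle\phi,\Gamma\phi\rangle$. The minimum equals $s(1-s)V_s$, which proves (9). The same identity holds for $V_{s,T}$ and the errors $P_{s,T}$ of prediction from $T$ values.

The functions $g_s$ are analytic in a fixed strip around the real axis, in which $|g_s|\le C$ and $\operatorname{Re}g_s\ge c$. So the Fourier coefficients $\gamma_k$ of $\ln g_s$ decrease exponentially, and so do the coefficients of the prediction error filter $\exp(-\sum_{k\ge1}\gamma_kz^k)$. Truncating this filter gives
$$0\le P_{s,T}-P_s\le C\rho^T.$$
The last bound in (11) follows, since $\|\varphi_T(\vartheta_0)-\varphi(\vartheta_0)\|_{\Gamma_0}^2=P_{0,T}-P_0$. We also obtain $s(1-s)|V_{s,T}-V_s|\le C\rho^T$. Both $V_{s,T}$ and $V_s$ are uniformly Lipschitz in $s$, so $|V_{s,T}-V_s|\le C\rho^{T/2}$ on all of $[0,1]$.

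Let $\Gamma_{s,T}=(1-s)\Gamma_{0,T}+s\Gamma_{1,T}$. Then $\Sigma_{s,T}^{-1}=\Gamma_{0,T}^{-1}\Gamma_{s,T}\Gamma_{1,T}^{-1}$, so (10) holds with
$$2\chi_{s,T}=\ln\det\Gamma_{s,T}-(1-s)\ln\det\Gamma_{0,T}-s\ln\det\Gamma_{1,T}.$$
The first bound in (11) follows from $\det\Gamma_{s,T}=\prod_{t=0}^{T-1}P_{s,t}$. ∎

## 3. One-step MLE-process

Let $\tau=\tau_T$ be the length of the learning interval. We study probabilities of order $e^{-c\ell}$, where $\ell=\ell_T$ satisfies
$$\ln T\ll\ell\ll\tau\ll T . \tag{12}$$
In this section and the next, the true value $\vartheta=\vartheta_T$ may be any sequence converging to an interior point $\vartheta_0$ of $\Theta$.

The MMEs of [13] are based on the three statistics
$$\hat\Phi_j=\frac1\tau\sum_{t=j+1}^\tau(X_t-X_{t-1})(X_{t-j+1}-X_{t-j}),\qquad j=1,2,3,$$
whose limits $\Phi(\vartheta)$ determine $\vartheta$. We allow any estimator $\bar\vartheta=G(\hat\Phi)$ with values in $\Theta$ such that, for every interior $\vartheta$, the map $G$ is smooth near $\Phi(\vartheta)$ and $G(\Phi(\vartheta))=\vartheta$. Its limit covariance matrix is $\mathbf D=G'\,\Xi\,G'^\top$, where
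$$\Xi_{jk}=\lim\tau\operatorname{Cov}(\hat\Phi_j,\hat\Phi_k)=\frac1\pi\int\cos((j-1)\lambda)\cos((k-1)\lambda)\,|1-e^{i\lambda}|^4g_\vartheta^2\,d\lambda .$$
The matrix $\mathbf D$ is positive definite, because $\Xi$ is and $G'\dot\Phi=\mathrm{Id}$.

From now on, $m_t(\eta)$, $t\ge\tau$, is the solution of (2) with parameter $\eta$ and $m_\tau(\eta)=0$. The One-step MLE-process is
$$\vartheta^\star_t=\bar\vartheta+\frac{\mathbf I(\bar\vartheta)^{-1}}{t-\tau}\sum_{j=\tau+1}^tU_j(\bar\vartheta),\qquad U_j(\eta)=-\frac12\frac{\partial}{\partial\eta}\Big[\ln P(\eta)+\frac{(X_j-m_{j-1}(\eta))^2}{P(\eta)}\Big]. \tag{13}$$
The stationary mean of the bracket is $\frac1{2\pi}\int(\ln g_\eta+g_\vartheta/g_\eta)\,d\lambda$. So a scoring step started at $\eta$ is centred at
$$N_\eta(\vartheta)=\eta+\frac{\mathbf I(\eta)^{-1}}{4\pi}\int\frac{(g_\vartheta-g_\eta)\,\dot g_\eta}{g_\eta^2}\,d\lambda . \tag{14}$$
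By Taylor's formula and (8),
$$N_{\vartheta+u}(\vartheta)=\vartheta+H_\vartheta(u)+O(|u|^3),\qquad H_\vartheta(u)=\frac{\mathbf I(\vartheta)^{-1}}{8\pi}\int\frac{(u^\top\ddot g_\vartheta u)\,\dot g_\vartheta}{g_\vartheta^2}\,d\lambda . \tag{15}$$

The quadratic term is responsible for the second line of (6). We remove it by inverting $N_{\bar\vartheta}$. We have $\|\partial_\theta N_\eta(\theta)-\mathrm{Id}\|\le C|\theta-\eta|$. Fix $\nu_0>0$ with $C\nu_0\le1/2$. The *corrected One-step MLE-process* $\vartheta^\circ_t$ is the solution of
$$N_{\bar\vartheta}(\vartheta^\circ_t)=\vartheta^\star_t,\qquad\vartheta_t^\circ\in\Theta,\quad|\vartheta^\circ_t-\bar\vartheta|\le\nu_0 . \tag{16}$$
There is at most one solution, and if there is none we put $\vartheta^\circ_t=\bar\vartheta$. This is a fixed function of $(\bar\vartheta,\vartheta^\star_t)$, so the procedure remains recurrent.

We write $\zeta_T=O_\ell(\alpha_T)$ if for every $M$ there is $C$ such that $\mathbf P_\vartheta(|\zeta_T|>C\alpha_T)\le e^{-M\ell}$ for large $T$. These bounds can be added and multiplied in the usual way.

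They will come from one computation. A centred polynomial $W$ of degree at most two in $\mathbf X$ can be written as $\sum_j[\mu_j\zeta_j+\nu_j(\zeta_j^2-1)]$ with independent $\mathcal N(0,1)$ variables $\zeta_j$. Here $\nu_*=\max|\nu_j|$ is at most $C$ times the operator norm of the quadratic part of $W$. For real or complex $y$ with $|y|\nu_*\le1/4$,
$$\ln\mathbf Ee^{yW}=\sum_j\Big[\frac{y^2\mu_j^2}{2(1-2y\nu_j)}-y\nu_j-\frac12\ln(1-2y\nu_j)\Big]=\frac{y^2}2\operatorname{Var}W\,\big(1+O(|y|\nu_*)\big). \tag{17}$$
Suppose that $\nu_*\le C$ and $\operatorname{Var}W\le Cn$ with $n\gg\ell$. Markov's inequality with $y=\pm\sqrt{\ell/n}$ gives $W=O_\ell(\sqrt{n\ell})$. As $\ell\gg\ln T$, the same bound holds for the maximum of polynomially many such variables. In the same way $\max_{1\le t\le T}|X_t|=O_\ell(\sqrt\ell)$.

Denote
$$u=\bar\vartheta-\vartheta,\qquad \xi=\frac{\mathbf I(\vartheta)^{-1}}{T-\tau}\sum_{j=\tau+1}^TU_j(\vartheta),\qquad\beta=\sqrt{\ell/\tau}\to0 .$$

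**Lemma 3.** *Put $h=\xi+H_\vartheta(u)$ and $\alpha=\sqrt{\ell/T}+\ell/\tau$. Then*
$$\max_{0\le k\le T/2}|\vartheta^\star_{T-k}-\vartheta|=O_\ell(\alpha),\qquad\max_{0\le k\le T/2}\frac{|\vartheta^\star_{T-k}-\vartheta-h|}{1+k}=O_\ell(\alpha\beta). \tag{18}$$
*The same holds for $\vartheta^\circ_{T-k}$ with $h=\xi$ and $\alpha=\sqrt{\ell/T}$.*

*Proof.* The quadratic forms $\tau\hat\Phi_j$ have bounded norms, variances $O(\tau)$ and means $\tau\Phi_j+O(1)$. Hence $\hat\Phi-\Phi=O_\ell(\beta)$, and
$$u=G'(\Phi)(\hat\Phi-\Phi)+O_\ell(\beta^2)=O_\ell(\beta). \tag{19}$$

Introduce
$$\xi_t(\eta)=\eta+\frac{\mathbf I(\eta)^{-1}}{t-\tau}\sum_{j=\tau+1}^tU_j(\eta)-N_\eta(\vartheta),$$
so that $\vartheta^\star_t=N_{\bar\vartheta}(\vartheta)+\xi_t(\bar\vartheta)$ and $\xi_T(\vartheta)=\xi$.

The process $m_t(\eta)$ and its derivatives in $\eta$ are convolutions of the observations with kernels that decrease exponentially, uniformly in $\eta$. This has two consequences.

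First, $U_j(\eta)$ and its first two derivatives are bounded by $C(1+\max_tX_t^2)=O_\ell(\ell)$.

Second, each coordinate of $(t-\tau)\xi_t(\eta)$ and of $(t-\tau)\partial_\eta\xi_t(\eta)$ is a constant plus a quadratic form of bounded norm. Its variance is $O(T)$. Its mean is $O(1)$, since the effect of the initial value on the $j$-th term is $O(\rho^{j-\tau})$.

Apply (17) on a net of mesh $1/T$ in $\Theta$, and use the first consequence between the points of the net. We obtain
$$\max_{T/2\le t\le T}\ \sup_{\eta\in\Theta}\big(|\xi_t(\eta)|+\|\partial_\eta\xi_t(\eta)\|\big)=O_\ell\big(\sqrt{\ell/T}\big).$$
Also $|\xi_t(\vartheta)-\xi_{t-1}(\vartheta)|=O_\ell(\ell/T)$ uniformly in these $t$, and $\ell/T\le\beta\sqrt{\ell/T}$. Therefore, uniformly in $k$,
$$\xi_{T-k}(\bar\vartheta)=\xi+(1+k)\,O_\ell\big(\beta\sqrt{\ell/T}\big).$$
Together with (15) and (19), this proves (18).

For the corrected process, suppose that $|u|$ and $|\xi_t(\bar\vartheta)|$ are smaller than a suitable constant. Then $\theta\mapsto\theta-N_{\bar\vartheta}(\theta)+\vartheta^\star_t$ is a contraction of the ball $|\theta-\vartheta|\le2|\xi_t(\bar\vartheta)|$ into itself. Its fixed point is $\vartheta^\circ_t$, and
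$$|\vartheta^\circ_t-\vartheta-\xi_t(\bar\vartheta)|\le C\big(|u|+|\xi_t(\bar\vartheta)|\big)|\xi_t(\bar\vartheta)|=O_\ell\big(\beta\sqrt{\ell/T}\big).$$
This gives the second assertion. ∎

In the limits below, $\mathbf Q,\mathbf I,\mathbf D,H$ and $S$ are taken at $\vartheta_0$.

**Lemma 4.** *The vectors $\ell^{-1/2}\big(\dot m_T(\vartheta),\sqrt T\xi,\sqrt\tau u\big)$ satisfy the large deviation principle with speed $\ell$ and good rate function*
$$y\longmapsto\inf\Big\{\tfrac12\big(|z_1|^2+|z_2|^2+|z_3|^2\big):\ \big(\mathbf Q^{1/2}z_1,\mathbf I^{-1/2}z_2,\mathbf D^{1/2}z_3\big)=y\Big\}.$$

*Proof.* By (19) and exponential equivalence [5, Theorem 4.2.13], we may replace $u$ by $G'(\Phi)(\hat\Phi-\Phi)$. Let $Z_T$ be the resulting vector without the factor $\ell^{-1/2}$. Its mean tends to zero.

Its first component is odd in $\mathbf X$ and the other two are even, so the first is uncorrelated with them. The sum $\sum_jU_j(\vartheta)$ differs by $O(1)$ in $L^2$ from its stationary version. The latter is a sum of martingale differences with covariance (8), and it is uncorrelated with $\hat\Phi$. Hence
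$$\operatorname{Cov}Z_T\to\mathbf V=\operatorname{diag}(\mathbf Q,\mathbf I^{-1},\mathbf D).$$

For a fixed vector $q$, the quadratic part of $\langle q,Z_T\rangle$ has norm $O(\tau^{-1/2})$. So (17) with $y=\sqrt\ell$ gives
$$\ell^{-1}\ln\mathbf E_\vartheta\exp\big(\sqrt\ell\,\langle q,Z_T\rangle\big)\to\tfrac12q^\top\mathbf Vq .$$
The limit is finite and differentiable everywhere, and the Gärtner–Ellis theorem [5, Theorem 2.3.6] applies. ∎

## 4. Adaptive filter

The adaptive filter of [13] is
$$m^\star_t=A(\vartheta^\star_{t-1})m^\star_{t-1}+B(\vartheta^\star_{t-1})X_t,\qquad t>\tau. \tag{20}$$
We take $m^\star_\tau=0$ and $\vartheta^\star_\tau=\bar\vartheta$. An argument of $A$ or $B$ lying outside $\Theta$ is replaced by the nearest point of $\Theta$. The *corrected filter* $m^\circ_t$ is defined by the same equation with $\vartheta^\circ_{t-1}$ in place of $\vartheta^\star_{t-1}$.

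Introduce the constant
$$K=\max_{|z|=1}\big|\mathbf Q^{1/2}H(\mathbf D^{1/2}z)\big|$$
and, for $\kappa\ge0$, the function
$$\Lambda_\kappa(x)=\inf\Big\{\tfrac12\sum_{i=1}^3|z_i|^2:\ \big|\big\langle\mathbf Q^{1/2}z_1,\ \mathbf I^{-1/2}z_2+\kappa H(\mathbf D^{1/2}z_3)\big\rangle\big|\ge x\Big\}. \tag{21}$$

We have $K>0$ whenever $b$ is among the unknown parameters. Indeed, let $e$ be the unit vector of the $b$-axis. From $\partial_b^2g=\partial_bg/b$ we get $H(e)=e/(2b)$. Lemma 1, applied with only $b$ unknown, gives $e^\top\mathbf Qe>0$.

**Theorem 1.** *Let (12) hold and let $x>0$.*

*(i) If $\sqrt{T\ell}/\tau\to\kappa<\infty$, then*
$$\frac1\ell\ln\mathbf P_\vartheta\Big(|m^\star_T-m(\vartheta,T)|>\frac{x\ell}{\sqrt T}\Big)\longrightarrow-\Lambda_\kappa(x),\qquad\text{and}\quad\Lambda_0(x)=\frac xS .$$

*(ii) If $\sqrt{T\ell}/\tau\to\infty$ and $K>0$, then*
$$\frac1\ell\ln\mathbf P_\vartheta\Big(|m^\star_T-m(\vartheta,T)|>\frac{x\ell^{3/2}}{\tau}\Big)\longrightarrow-\frac32\Big(\frac x{2K}\Big)^{2/3}.$$

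*(iii) Without any further condition,*
$$\frac1\ell\ln\mathbf P_\vartheta\Big(|m^\circ_T-m(\vartheta,T)|>\frac{x\ell}{\sqrt T}\Big)\longrightarrow-\frac xS .$$

*Proof.* Take $h,\alpha$ from Lemma 3 and put $e_t=m^\star_t-m_t(\vartheta)-h^\top\dot m_t(\vartheta)$. Write $A_t,B_t$ for the coefficients in (20), and omit the argument $\vartheta$. Differentiating (2) gives $\dot m_t=A\dot m_{t-1}+\dot Am_{t-1}+\dot BX_t$. Hence
$$e_t=A_te_{t-1}+(A_t-A)\,h^\top\dot m_{t-1}+(A_t-A-h^\top\dot A)\,m_{t-1}+(B_t-B-h^\top\dot B)X_t .$$

The variables $X_t,m_t,\dot m_t,m_t^\star$ are $O_\ell(\sqrt\ell)$ uniformly in $t$. By (18), the projection onto $\Theta$ is inactive after time $T/2$, outside an event of probability less than $e^{-M\ell}$ for any $M$. Since $\alpha\le2\beta$, (18) bounds the last three terms at $t=T-k$ by $(1+k)O_\ell(\sqrt\ell\alpha\beta)$, uniformly in $k\le T/2-1$. As $|A_t|\le\rho$, iteration gives
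$$|e_T|\le\rho^{T/2}O_\ell(\sqrt\ell)+O_\ell(\sqrt\ell\alpha\beta)\sum_{k\ge0}(1+k)\rho^k .$$
By (11), $|m_T(\vartheta)-m(\vartheta,T)|\le C\rho^{T-\tau}|\mathbf X|$. Since $\alpha\beta\ge1/T$, we arrive at
$$m^\star_T-m(\vartheta,T)=\big\langle\dot m_T(\vartheta),\ \xi+H_\vartheta(u)\big\rangle+O_\ell(\sqrt\ell\,\alpha\beta). \tag{22}$$
The same argument gives (22) for $m^\circ_T$, without $H_\vartheta(u)$ and with $\alpha=\sqrt{\ell/T}$.

In each of the three cases the normalization, $\ell/\sqrt T$ or $\ell^{3/2}/\tau$, is of order $\sqrt\ell\alpha$. The normalized remainder is therefore $O_\ell(\beta)$. Let $(y_1,y_2,y_3)$ be the vector of Lemma 4. The normalized error is exponentially equivalent to
$$\langle y_1,y_2+\kappa H(y_3)\rangle,\qquad\langle y_1,H(y_3)\rangle,\qquad\langle y_1,y_2\rangle$$
in cases (i), (ii), (iii) respectively. We apply the contraction principle [5, Theorem 4.2.1]. The three functions are linear in $y_1$, so the open and closed constraints give the same infimum, and the limits exist.

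It remains to compute two infima. The inequality
$$|\langle\mathbf Q^{1/2}z_1,\mathbf I^{-1/2}z_2\rangle|\le \tfrac S2\big(|z_1|^2+|z_2|^2\big)$$
is sharp, and gives $x/S$. In case (ii) we minimize $(|z_1|^2+|z_3|^2)/2$ subject to $K|z_1||z_3|^2=x$. The minimum is at $|z_3|^2=2|z_1|^2$ and equals $\frac32(x/(2K))^{2/3}$. ∎

Let $\tau=[T^\delta]$ and fix $\varepsilon>0$. For $\delta>3/4$, part (i) with $\ell=\sqrt T$ gives the first line of (6). For $\delta<3/4$, part (ii) with $\ell=\tau^{2/3}$ gives the second. Part (iii) with $\ell=\sqrt T$ gives, for all $\delta\in(1/2,1)$,
$$\ln\mathbf P_\vartheta\big(|m^\circ_T-m(\vartheta,T)|>\varepsilon\big)\sim-\varepsilon\sqrt T/S .$$

**Remark 1.** Let $\delta\in(1/2,1)$ and $\ell=\ln^2T$. Then (22) gives
$$\sqrt T\big(m^\star_T-m(\vartheta,T)\big)=\langle\dot m_T,\sqrt T\xi\rangle+o(1)$$
in probability. By (17) with imaginary $y$, the two factors converge jointly to independent Gaussian vectors. For $d=1$ the limit is thus $S\zeta\zeta'$, with independent $\mathcal N(0,1)$ variables $\zeta,\zeta'$. This corrects Remark 10 of [13], where a Gaussian limit with the same variance is stated without proof.

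### 4.1. Unknown parameter $b$

Let $\vartheta=b$. The MME $\bar b$ is defined by $\bar b^2=(1+a)(\hat\Phi_1-2\sigma^2)/2$, truncated so that $\bar b\in\Theta$. Here $\dot m_t=A\dot m_{t-1}+(A\dot P/P)(X_t-m_{t-1})$, and therefore
$$\mathbf Q=\frac{A^2\dot P^2}{P(1-A^2)},\qquad S^2=\frac{2PA^2}{1+A^2},$$
$$\mathbf D=\frac{(1+a)^2}{16\pi b^2}\int|1-e^{i\lambda}|^4g_b^2\,d\lambda,\qquad K=\frac{\mathbf D\sqrt{\mathbf Q}}{2b}.$$
The value $S^2$ is the mean square constant $S_b^{\star2}$ of [13].

Formula (14) becomes $N_\eta(b)=\frac12(\eta+b^2/\eta)$. So the scoring step is, on average, one step of Heron's method for the square root of $b^2$. Equation (16) has the explicit solution
$$b^\circ_t=\sqrt{2\bar b\,b^\star_t-\bar b^2}.$$
This amounts to scoring in the parameter $b^2$, on which the covariances depend linearly, as in [1].

At the critical length of the learning interval, the answer depends on the size of the error.

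**Proposition 1.** *Let $\vartheta=b$ and $\tau=[T^{3/4}]$. Then*
$$T^{-1/2}\ln\mathbf P_b\big(|m^\star_T-m(b,T)|>\varepsilon\big)\to-\Lambda_1(\varepsilon).$$
*Moreover, $\Lambda_1(\varepsilon)=\varepsilon/S$ if $\varepsilon\le S^3/(4K^2)$, and $\Lambda_1(\varepsilon)<\varepsilon/S$ otherwise.*

*Proof.* The convergence is Theorem 1(i) with $\ell=\sqrt T$. The constraint in (21) reads $|z_1|\,|Sz_2+Kz_3^2|\ge\varepsilon$. Hence
$$\Lambda_1(\varepsilon)=\min_{y>0}\Big[\frac{\varepsilon^2}{2y^2}+\psi(y)\Big],\qquad\psi(y)=\min_{v\ge0}\Big[\frac{(y-v)^2}{2S^2}+\frac v{2K}\Big].$$
The function $\psi$ is convex and continuously differentiable. It equals $y^2/(2S^2)$ for $y\le S^2/(2K)$ and is strictly smaller for larger $y$.

With $y^2/(2S^2)$ in place of $\psi$, the minimum would be $\varepsilon/S$, attained at $y=\sqrt{\varepsilon S}$. If $\sqrt{\varepsilon S}\le S^2/(2K)$, this is also a critical point of the actual convex objective, and so is its minimum point. Otherwise the actual objective at this point is less than $\varepsilon/S$. ∎

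## 5. Minimax filter

For $x>0$ the function (5) has the representation
$$J(x)=\min_{w>0}\Big[\frac12\ln(1+w)+\frac{x^2}{2w}\Big]. \tag{23}$$
The minimum is attained at $w(x)=x\big(x+\sqrt{x^2+4}\big)/2\ge x$, and $J'(x)=2/\big(x+\sqrt{x^2+4}\big)$. So $J$ is increasing, concave and unbounded, $J'\le1$, and $J(x)=x+O(x^2)$ at zero.

Take a net $\{\vartheta_i\}\subset\Theta$ of mesh $T^{-2}$ with at most $CT^{2d}$ points. Let $p_i$ be the likelihood at $\vartheta_i$, and put $m_i=m(\vartheta_i,T)$ and $r_i=\sqrt{P(\vartheta_i)}$. Define $\hat m_T$ as the smallest minimizer over $z\in\mathbb R$ of $\max_iF_i(z)$, where
$$F_i(z)=p_i\exp\Big\{TJ\Big(\frac{|z-m_i|}{r_i\sqrt T}\Big)\Big\}.$$
Unlike $m^\circ_T$, this estimator needs a bank of Kalman filters whose size grows with $T$.

**Theorem 2.** *For large $T$, all $\vartheta\in\Theta$ and all $0<\varepsilon\le T$,*
$$\mathbf P_\vartheta\Big(|\hat m_T-m(\vartheta,T)|>\varepsilon\sqrt{P(\vartheta)}\Big)\le CT^{4d+1/2}\exp\big\{-TJ\big(\varepsilon/\sqrt T\big)\big\}.$$

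*Proof.* For a pair $i,j$ put $s=r_i/(r_i+r_j)$ and
$$M_{ij}=p_i^sp_j^{1-s}\exp\Big\{TJ\Big(\frac{|m_i-m_j|}{(r_i+r_j)\sqrt T}\Big)\Big\}.$$
We first show that, for every sample,
$$\max_iF_i(\hat m_T)\le\max_{i,j}M_{ij}. \tag{24}$$
Call an index active if it attains the maximum on the left. If $m_i=\hat m_T$ for an active $i$, the left side is $p_i=M_{ii}$. Otherwise there are active $i,j$ with $m_i<\hat m_T<m_j$, since if not, a small shift of $\hat m_T$ would decrease the maximum. The left side then equals $F_i(\hat m_T)^sF_j(\hat m_T)^{1-s}$. Our choice of $s$ gives
$$s\,\frac{\hat m_T-m_i}{r_i}+(1-s)\frac{m_j-\hat m_T}{r_j}=\frac{m_j-m_i}{r_i+r_j},$$
and (24) follows from the concavity of $J$.

Next we show that
$$\int_{\mathbb R^T}M_{ij}\,d\mathbf x\le C\sqrt T. \tag{25}$$
Use Lemma 2 with $i,j$ in the roles of $0,1$. For the same value of $s$,
$$(1-s)P_0+sP_1=r_0r_1,\qquad s(1-s)=\frac{r_0r_1}{(r_0+r_1)^2}.$$
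So (9) gives $P_s=r_0r_1\big(1+V_s/(r_0+r_1)^2\big)$, while $P_0^{1-s}P_1^s\le r_0r_1$ by the inequality of the means. Put $w_T=V_{s,T}/(r_0+r_1)^2\le C$. By (11),
$$\chi_{s,T}\ge\frac T2\ln(1+w_T)-C .$$
Let $\zeta\sim\mathcal N(0,1)$. Applying (10), and then (23) with $w=w_T+1/T$, we get
$$\int M_{ij}\,d\mathbf x=e^{-\chi_{s,T}}\,\mathbf E\exp\Big\{TJ\big(|\zeta|\sqrt{w_T/T}\big)\Big\}\le e^{-\chi_{s,T}}\Big(1+w_T+\frac1T\Big)^{T/2}(1+Tw_T)^{1/2}.$$
This proves (25).

Bound the right side of (24) by the sum over all pairs and integrate. For every point of the net,
$$\mathbf E_{\vartheta_i}\exp\Big\{TJ\Big(\frac{|\hat m_T-m_i|}{r_i\sqrt T}\Big)\Big\}\le CT^{4d+1/2}. \tag{26}$$

Finally, let $\vartheta\in\Theta$ and choose $i$ with $|\vartheta-\vartheta_i|\le T^{-2}$. The maps $\Gamma_T$, $\Gamma_T^{-1}$, $T^{-1}\ln\det\Gamma_T$ and $\varphi_T$ are Lipschitz in $\vartheta$, uniformly in $T$. On the set $|\mathbf X|\le T$, the density at $\vartheta$ is therefore at most $Cp_i$, and $|m(\vartheta,T)-m_i|\le C/T$. On this set the event in the theorem implies $|\hat m_T-m_i|/r_i>\varepsilon-C/T$. Markov's inequality, (26) and $J'\le1$ give the required bound.

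The complement has probability at most $e^{-cT^2}$. This is negligible, because $TJ(\varepsilon/\sqrt T)\le T^{3/2}$. ∎

## 6. Asymptotic efficiency

Both lower bounds rest on the following lemma, stated in the notation of Lemma 2.

**Lemma 5.** *Let $V_{1/2}\ge T^{-2}$, $z_0,z_1\ge0$ and $z=z_0+z_1\le T$. Then for large $T$ and every estimator $\bar m_T$,*
$$\sum_{i=0,1}\mathbf P_{\vartheta_i}\big(|\bar m_T-m(\vartheta_i,T)|>z_i\big)\ge cT^{-10}\exp\Big\{-\max_{0\le s\le1}\Big[T\chi_s+\frac{z^2}{2V_s}\Big]\Big\}.$$

*Proof.* If $\langle\Delta_T,\mathbf X\rangle>z$, then at least one of the two errors occurs. So the sum is at least $\int_z^\infty\pi(y)\,dy$, where
$$\pi(y)=\int_{\langle\Delta_T,\mathbf x\rangle=y}\min(p_0,p_1).$$
The integral is taken with respect to surface measure divided by $|\Delta_T|$. By (11), $|\Delta_T|\ge c/T$. Fix $y\in[z,z+|\Delta_T|T^{-2}]$. By (10),
$$\psi_y(s):=\ln\int_{\langle\Delta_T,\mathbf x\rangle=y}p_0^sp_1^{1-s}=-\chi_{s,T}-\frac{y^2}{2V_{s,T}}-\frac12\ln(2\pi V_{s,T}).$$

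Let $s$ minimize $\psi_y$ on $[0,1]$. Let $\mu$ be the law $\mathcal N(0,\Sigma_{s,T})$ conditioned on $\langle\Delta_T,\mathbf x\rangle=y$, and let $Z=\ln(p_0/p_1)$. Then
$$\pi(y)=e^{\psi_y(s)}\,\mathbf E_\mu\min\big(e^{(1-s)Z},e^{-sZ}\big),\qquad\psi_y'(s)=\mathbf E_\mu Z. \tag{27}$$
We claim that the expectation of the minimum is at least $cT^{-8}$.

The variable $Z$ is a polynomial of degree at most two in a Gaussian vector. Hence $\|Z-\mathbf E_\mu Z\|_4\le3\|Z-\mathbf E_\mu Z\|_2$ [11, Theorem 5.10]. By Hölder's inequality, both $\mu(Z\ge\mathbf E_\mu Z)$ and $\mu(Z\le\mathbf E_\mu Z)$ are then at least an absolute constant $c_0>0$.

If $s=0$, then $\mathbf E_\mu Z\ge0$, and the expectation is at least $\mu(Z\ge0)\ge c_0$. The case $s=1$ is symmetric.

If $0<s<1$, then $\mathbf E_\mu Z=0$, and the expectation is at least $q/e$, where $q=\mu(0\le Z\le1)$. We may suppose that $q\le c_0/2$. Then $\mu(Z>1)\ge c_0/2$ and $\mu(Z\le0)\ge c_0$, so $\min(Z^+,1)$ has variance at least $c_0^2/2$. The covariance matrix of $\mu$ has norm at most $C$, and $|\nabla Z|\le C|\mathbf x|$. The Gaussian Poincaré inequality gives
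$$c_0^2/2\le C\,\mathbf E_\mu\big(|\mathbf x|^2\mathbf 1_{\{0\le Z\le1\}}\big)\le C\big(q\,\mathbf E_\mu|\mathbf x|^4\big)^{1/2}.$$
The mean of $\mu$ has norm at most $Cy/|\Delta_T|\le CT^2$, so $\mathbf E_\mu|\mathbf x|^4\le CT^8$. The claim follows.

On the chosen interval of $y$, (11) gives $y^2/V_{s,T}\le z^2/V_s+C$ for all $s$. Thus (27) yields
$$\pi(y)\ge\frac{c\,T^{-8}}{|\Delta_T|}\exp\Big\{-\max_s\Big[T\chi_s+\frac{z^2}{2V_s}\Big]\Big\}.$$
It remains to integrate over this interval. ∎

**Theorem 3.** *Let $d\ge2$. There is $x_0>0$ such that, for large $T$ and all $0<\varepsilon\le x_0\sqrt T$,*
$$cT^{-10}e^{-TJ(\varepsilon/\sqrt T)}\le R_T(\varepsilon)\le CT^{4d+1/2}e^{-TJ(\varepsilon/\sqrt T)}.$$

*Proof.* The upper bound is Theorem 2. For the lower bound we may assume that $\varepsilon\ge T^{-1/2}$, because $R_T$ is nonincreasing and $TJ(1/T)\le1$. Put $x=\varepsilon/\sqrt T\ge1/T$.

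Fix an interior point $\vartheta_0$ and let $P=P(\vartheta_0)$. One of $b,\sigma^2$ is unknown, so $\dot P(\vartheta_0)\ne0$ by (7). As $d\ge2$, the level set $\{P(\vartheta_1)=P\}$ contains a nonconstant continuous path starting at $\vartheta_0$.

Along this path $V_{1/2}$ is continuous. It vanishes only at $\vartheta_1=\vartheta_0$, since $P$ and $\varphi$ determine the spectral density. Hence there is $x_0>0$ such that for every $x\le x_0$ we can choose $\vartheta_1$ with
$$P(\vartheta_1)=P,\qquad V_{1/2}=4Pw(x)\ge4P/T.$$

Apply Lemma 5 with $z_0=z_1=\varepsilon\sqrt P$, and put $w_s=s(1-s)V_s/P$. By (9), the function to be maximized is $TF(s)$, where for $0<s<1$
$$F(s)=\chi_s+\frac{2Px^2}{V_s}=\frac12\ln(1+w_s)+\frac{2x^2s(1-s)}{w_s}.$$
Since $w_{1/2}=w(x)$ is the minimizer in (23), we have $F(1/2)=J(x)$ and
$$F'(1/2)=\Big[\frac1{2(1+w(x))}-\frac{x^2}{2w(x)^2}\Big]\frac{dw_s}{ds}\Big|_{s=1/2}=0 .$$

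The function $F$ is concave on $[0,1]$. Indeed, $\ln P_s=\frac1{2\pi}\int\ln g_s\,d\lambda$ is concave, and
$$1/V_s=\min\big\{\langle y,\Sigma_s^{-1}y\rangle:\ \langle\Delta,y\rangle=1\big\}$$
is a minimum of affine functions of $s$. Therefore $\max_sF(s)=J(x)$. ∎

**Remark 2.** The proofs of Theorems 2 and 3 use little of the system (1). For Theorem 2 it is enough that $\Theta$ is compact and that the functions $g_\vartheta$ are uniformly positive, uniformly Lipschitz in $\vartheta$, and analytic and uniformly bounded in a fixed strip. Theorem 3 needs, in addition, a continuous path on which $P$ is constant and $g_\vartheta$ is not. So (4) holds, with the same $J$, for the one-step predictor in every such stationary Gaussian family. Examples are ARMA$(p,q)$ models with unknown coefficients and roots away from the unit circle. Identifiability is not required.

The next bound is local and holds for every $d$.

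**Theorem 4.** *Let $\vartheta_0$ be an interior point of $\Theta$, let $\ln T\ll\ell\ll T$, and let $x,\nu>0$. For any estimators $\bar m_T$,*
$$\liminf_{T\to\infty}\frac1\ell\ln\sup_{|\vartheta-\vartheta_0|\le\nu}\mathbf P_\vartheta\Big(|\bar m_T-m(\vartheta,T)|>\frac{x\ell}{\sqrt T}\Big)\ge-\frac x{S(\vartheta_0)} .$$

*Proof.* Take $\vartheta_1=\vartheta_0+h$, where $h$ is an eigenvector of $\mathbf I^{-1}\mathbf Q$ for the eigenvalue $S^2$, normalized by
$$h^\top\mathbf Ih=\frac{4x\ell}{ST}\to0.$$
The inequality $\ln(1-s+se^y)-sy\le y^2/8$ and (8) give, uniformly in $s$,
$$T\chi_s\le\frac T{32\pi}\int\ln^2\frac{g_1}{g_0}\,d\lambda=\frac T8\,h^\top\mathbf Ih\,(1+o(1))=\frac{x\ell}{2S}(1+o(1)).$$
Also $\Sigma_s\to\Gamma(\vartheta_0)$ in operator norm, uniformly in $s$. Hence
$$V_s=h^\top\mathbf Qh\,(1+o(1))=\frac{4xS\ell}T(1+o(1)).$$
For $z_0=z_1=x\ell/\sqrt T$ this gives $z^2/(2V_s)=\frac{x\ell}{2S}(1+o(1))$. Now apply Lemma 5 and use $\ln T=o(\ell)$. ∎

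Accordingly, we say that a filter $\bar m_T$ is *efficient at speed $\ell$* if, for all interior $\vartheta_0$ and all $x>0$,
$$\lim_{\nu\to0}\limsup_{T\to\infty}\frac1\ell\ln\sup_{|\vartheta-\vartheta_0|\le\nu}\mathbf P_\vartheta\Big(|\bar m_T-m(\vartheta,T)|>\frac{x\ell}{\sqrt T}\Big)=-\frac x{S(\vartheta_0)} .$$
Errors of fixed size correspond to $\ell=\sqrt T$.

**Theorem 5.** *Let (12) hold. The corrected filter $m^\circ_T$ is efficient at speed $\ell$. If $b$ is among the unknown parameters, the filter $m^\star_T$ is efficient at speed $\ell$ if and only if $\tau/\sqrt{T\ell}\to\infty$.*

*In particular, let $b$ be among the unknown parameters and $\tau=[T^\delta]$ with $\delta\in(1/2,1)$. For errors of fixed size, $m^\circ_T$ is always efficient, and $m^\star_T$ is efficient exactly when $\delta>3/4$.*

*Proof.* The limits in Theorem 1 hold along every sequence $\vartheta_T\to\vartheta_0$. Hence part (iii), and part (i) with $\kappa=0$, give the two assertions of efficiency.

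Conversely, let $\sqrt{T\ell}/\tau\to\kappa\in(0,\infty]$ along a subsequence, to which the proof of Theorem 1 applies unchanged. If $\kappa<\infty$, putting $z_2=0$ in (21) gives
$$\Lambda_\kappa(x)\le\frac32\Big(\frac x{2\kappa K}\Big)^{2/3},$$
which is less than $x/S$ for large $x$. If $\kappa=\infty$, then $x\ell/\sqrt T=o(\ell^{3/2}/\tau)$, and part (ii) shows that the logarithm of the error probability is $o(\ell)$. In both cases $m^\star_T$ is not efficient. ∎
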